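# The Condition Number of Convex and Linear Inequalities with a Randomly Perturbed Right-Hand Side

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best constant in Mangasarian's bound for the relative error in terms of the relative residual. The system consists of $m$ inequalities in $n$ unknowns, and only its right-hand side receives a Gaussian perturbation. The constant is defined when the perturbed system is consistent and the origin is infeasible. Fix the relative size of the perturbation and the probability of failure. For differentiable convex inequalities, a bound $K$ on Mangasarian's condition number then improves to a bound of order $n\log K$, up to logarithmic factors in $m$ and $n$. For convex polynomial inequalities there is a bound that depends on the dimensions and the degree but not on the coefficients. For linear inequalities with $n$ fixed, the best coefficient-free bound is $m^{\lfloor (n+1)/3\rfloor}$, up to logarithmic factors.

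**AMS Subject Classifications:** 90C25, 90C05, 90C31, 65F35

**Key Words:** Inequalities, condition number, relative error, smoothed analysis

## Significance and Explanation

A condition number should tell how many digits are lost when a small residual is taken as evidence of a small error. For linear equations, most right-hand sides lose few digits, however bad the matrix is. We show that this is false for linear inequalities, and we find the true rate of loss. We also show that, for most right-hand sides, the classical condition number of convex inequalities can be replaced essentially by its logarithm.

## 1. Introduction

Let $A$ be a nonsingular $n\times n$ matrix and let $\bar x$ solve $Ax=a$, with $a\ne0$. The best constant in

$$\frac{\|x-\bar x\|}{\|\bar x\|}\le\kappa\,\frac{\|Ax-a\|}{\|a\|}\tag{1.1}$$

is $\|A^{-1}\|\|a\|/\|\bar x\|$. It is often far smaller than $\|A^{-1}\|\|A\|$ [5]. Suppose that the entries of $a$ carry independent Gaussian errors of standard deviation $\sigma$. By considering the largest row of $A^{-1}$, one finds that in the $\infty$-norm the best constant is at most $\sqrt n\,\|a\|/(\sigma\eta)$ with probability at least $1-\eta$. The matrix does not enter this bound.

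Our aim is to find what takes the place of this fact for the system

$$g(x)\le b,\tag{1.2}$$

where $g:R^n\to R^m$ is differentiable and convex. Let $S(b)$ be its solution set, and suppose that $S(b)\neq\emptyset$ and $0\notin S(b)$. Define $\kappa(b)$ as the infimum of the numbers $\kappa$ such that every $x\in R^n$ has a $p\in S(b)$ with

$$\frac{\|x-p\|}{\|p\|}\le\kappa\,\frac{\|(g(x)-b)_+\|}{\|(g(0)-b)_+\|}.\tag{1.3}$$

Let $\mu(b)\le\infty$ be the best constant in the absolute bound $\operatorname{dist}(x,S(b))\le\mu\|(g(x)-b)_+\|$. Mangasarian [10] introduced (1.3) for convex inequalities, and his argument gives

$$\kappa(b)\le\operatorname{cond}(b):=\mu(b)\,\|\nabla g(0)\|.\tag{1.4}$$

When $S(b)$ is empty or contains $0$, we set $\kappa(b)=\operatorname{cond}(b)=0$. Nothing is asserted about such systems.

The constant $\mu(b)$ is finite for linear systems by Hoffman [7]. Under the Slater condition, it is finite for bounded solution sets by Robinson [14], and under an asymptotic constraint qualification by [10]. See [8, 13] for later work on such qualifications. The resulting bounds on $\kappa(b)$ depend on the coefficients of the system. So do the constants supplied, for almost every right-hand side, by theorems of Sard type such as [9]. The smoothed analyses of linear inequalities in [4, 6] remove this dependence by perturbing the matrix.

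Here $g$ is left unchanged. We assume throughout that

$$\|g(0)_+\|\le1,\qquad b=\sigma\xi,\qquad 0<\sigma\le1,\qquad 0<\eta\le\tfrac15,\tag{1.5}$$

where $\xi$ is a standard Gaussian vector in $R^m$. The first condition fixes the unit in which $\sigma$ is measured. No constraint qualification is assumed.

In Section 2 we show that, outside an event of probability $\eta$, a bound $K$ on $\operatorname{cond}(b)$ implies a bound on $\kappa(b)$ that is logarithmic in $K$. A rescaling of the example in [10] shows that the logarithm is needed. For convex polynomials of given degree, the dependence on the coefficients disappears altogether.

Sections 3 and 4 contain the main result, which concerns linear inequalities. Put

$$k=\Big\lfloor\frac{n+1}{3}\Big\rfloor .$$

Let $\kappa^*$ be the least number such that $\Pr\{\kappa(b)>\kappa^*\}\le\eta$ for every affine $g:R^n\to R^m$ satisfying (1.5). For $n\ge2$ and $m\ge240k$ we prove that

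$$\frac{(m/9k)^k}{30\,\sigma\eta}\ \le\ \kappa^*\ \le\ C_n\,\frac{m^k\log^{2k+3}(m/\eta)}{\sigma\eta},\tag{1.6}$$

where $C_n$ depends only on $n$. For fixed $n$ this determines the dependence on $m$, $\sigma$ and $\eta$ up to logarithmic factors. The lower bound is exponential in $n$ already for $m=240k$, in contrast to (1.1). The matrices that give it have entries of enormously different sizes, as Section 2 shows they must.

The natural way to seek an upper bound is to count the linear pieces of a parametric linear program. That count has order $m^{\lfloor n/2\rfloor}$ in the worst case [3, 11], so it cannot give (1.6). We show instead that each additional factor $m$ in the condition number requires three additional active constraints.

We close with notation. All norms on $R^n$ and $R^m$ are $\infty$-norms, and matrices have the subordinate norm. The vector of ones is $e$, the positive part of $v$ is $v_+$, and $\nabla g$ is the Jacobian. We write

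$$\varphi(b)=\min\{\|x\|: x\in S(b)\},\qquad r(b)=\|(g(0)-b)_+\|,$$

with $\varphi(b)=\infty$ if $S(b)=\emptyset$. The function $\varphi$ is convex and nonincreasing in each coordinate. The standard Gaussian density and distribution function are $\gamma$ and $\Phi$. Put

$$L=\sqrt{2\log(8m/\eta)}.$$

With probability at least $1-\eta/4$ we have $\|\xi\|\le L$, and then $r(b)\le L+1$. The standard bound on Mills' ratio gives

$$\gamma(\theta)\le(L+1)\Phi(\theta)\qquad\text{for }\theta\ge-L.\tag{1.7}$$

## 2. Relative Error Bounds for Differentiable Convex Inequalities

We first reduce (1.3) to a statement about $\varphi$, using Robinson's convex combination [14].

**2.1 Lemma** *If $\delta>0$, $0<\varphi(b)<\infty$ and $\varphi(b-\delta e)\le2\varphi(b)$, then $\kappa(b)\le3r(b)/\delta$.*

**Proof** Take $x^0\in S(b-\delta e)$ with $\|x^0\|\le2\varphi(b)$. Given $x$, let $\rho=\|(g(x)-b)_+\|$ and $p=(\delta x+\rho x^0)/(\delta+\rho)$. Convexity gives $p\in S(b)$, so $\|x^0\|\le2\|p\|$. Since $x-p=(\rho/\delta)(p-x^0)$, we have $\|x-p\|\le3\rho\|p\|/\delta$. □

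The next lemma is of the same kind as Nazarov's estimate for the Gaussian perimeter of a polyhedron [12].

**2.2 Lemma** *Let $c\in R^m$, $0\le\rho<\infty$ and $\delta>0$. Then*

$$\Pr\{\varphi(c+\sigma\xi)\le\rho<\varphi(c+\sigma\xi-\delta e)\}\le(n+2)(L+1)\,\delta/\sigma.$$

**Proof** Call row $i$ *pivotal* if the system has no solution of norm at most $\rho$, but has one when row $i$ is deleted. Apply Helly's theorem to the ball and the $m$ constraint sets. If their intersection is empty, then so is that of some subfamily of at most $n+1$ sets, and this subfamily contains every pivotal row. Hence at most $n+1$ rows are pivotal.

The function $F(c)=\Pr\{\varphi(c+\sigma\xi)\le\rho\}$ is smooth. Given the coordinates of $\xi$ other than $\xi_i$, the event in question is $\xi_i\ge\theta_i$ for some $\theta_i\in(-\infty,\infty]$. Thus $\sigma\,\partial_iF=\mathbb E\gamma(\theta_i)$, where $\gamma(\infty)=0$. When $\theta_i$ is finite, $\Phi(\theta_i)$ is the conditional probability that row $i$ is pivotal. By (1.7),

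$$\sigma\sum_i\partial_iF\le(L+1)(n+1)+m\gamma(L)\le(n+2)(L+1).$$

Integrating from $c-\delta e$ to $c$ gives the result. □

**2.3 Theorem (Logarithmic bound)** *Let $g$ be differentiable and convex, let (1.5) hold, and let $K\ge1$. Put $W=(n+2)(L+1)^2/(\sigma\eta)$. Then*

$$\Pr\{\operatorname{cond}(b)\le K\ \text{ and }\ \kappa(b)>30\,W\log(KW)\}\le\eta.$$

**Proof** If $\nabla g(0)=0$, the origin minimizes every $g_i$ and $\kappa(b)=0$. Otherwise put

$$\delta=\frac{L+1}{10W\log(KW)},\qquad J=\Big\lceil\log_2\frac{K(L+1)}{\delta}\Big\rceil,\qquad\rho_j=\frac{2^j\delta}{\|\nabla g(0)\|}.$$

Exclude the following events:

- $\|\xi\|>L$;
- $\varphi(b+\delta e)=0<\varphi(b)$;
- $\varphi(b)\le\rho_j<\varphi(b-\delta e)$ for some $1\le j\le J$.

Since $KW\ge200$, we have $J+1\le7\log(KW)$. By Lemma 2.2 the excluded probability is at most

$$\frac\eta4+\frac{(J+1)\eta}{10\log(KW)}\le\eta.$$

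Now suppose that $0<\varphi(b)<\infty$ and $\operatorname{cond}(b)\le K$. The first two exclusions give $\delta<r(b)\le L+1$. As in [10], every $p\in S(b)$ satisfies $g(0)-b\le-\nabla g(0)p$. Together with the definition of $\mu(b)$, this gives

$$r(b)\le\|\nabla g(0)\|\,\varphi(b)\le K\,r(b).$$

Hence $\rho_{j-1}<\varphi(b)\le\rho_j$ for some $1\le j\le J$. The third exclusion gives $\varphi(b-\delta e)\le\rho_j\le2\varphi(b)$. By Lemma 2.1, $\kappa(b)\le3(L+1)/\delta=30W\log(KW)$. □

**2.4 Remark** Suppose that $g(x)=Ax-a$, where $A$ has integer entries of absolute value at most $\Delta\ge1$. By [15, Theorem 10.5] one may take $K=(n\Delta)^{n+2}$ for all $b$. Thus $\kappa(b)=O\big(W(n\log(n\Delta)+\log W)\big)$ with probability at least $1-\eta$. For fixed $\sigma$ and $\eta$ this is polynomial in the length of the data.

**2.5 Example** We rescale and translate [10, Example 2.3]. For large $M$, let

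$$g(x)=\big(\exp(Mx_1)-x_2,\ 1-x_1\big).$$

Let $\|b\|\le\frac12$ and $s=1-b_2$. A point with residual $\rho$ is made feasible by raising $x_1$ to $s$, if necessary, and raising $x_2$ by $\rho(1+M\exp(Ms))$. Hence $\operatorname{cond}(b)\le K:=\exp(2M)$.

The point $(s-1/M,\ \exp(Ms-1)-b_1)$ has residual $1/M$ and norm at most $\varphi(b)/2$. Its relative distance from every feasible point is therefore at least $\frac12$. Since $r(b)\ge\frac12$,

$$\kappa(b)\ge M/4=\tfrac18\log K\qquad\text{whenever }\|b\|\le\tfrac12.$$

So the dependence on $K$ in Theorem 2.3 cannot be improved, even for $m=n=2$.

Polynomials of bounded degree cannot behave in this way.

**2.6 Theorem** *Let the $g_i$ be convex polynomials of degree at most $d$, and let (1.5) hold. There is a constant $C$ depending only on $m,n,d$ such that $\kappa(b)\le CL/(\sigma\eta)$ with probability at least $1-\eta$.*

**Proof** Write $b=b'-\tau e$ with $b'$ orthogonal to $e$. Then $\tau$ is independent of $b'$ and has density at most $\sqrt m/\sigma$. Fix $b'$ and $\delta>0$, put $f(\tau)=\varphi(b'-\tau e)$, and let

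$$U=\{\tau:0<f(\tau)<\infty,\ f(\tau+\delta)>2f(\tau)\}.$$

Apply the Tarski–Seidenberg theorem with $b'$, $\delta$ and the coefficients of $g$ as parameters. It gives a number $D=D(m,n,d)$ with two properties. The set $U$ is a union of at most $D$ intervals. Where $f$ is finite, it satisfies a nontrivial polynomial relation $\sum_{j=0}^Dc_j(\tau)f(\tau)^j=0$ with $\deg c_j\le D$.

Let $T\subset U$ be a bounded interval of positive length, and let $M_j=\sup_T|c_j|$. By Remez's inequality there is an $\alpha=\alpha(D)>0$ such that, on at least half of $T$, we have $|c_j|\ge\alpha M_j$ for all $j$. At such a point the largest term of the relation is, in absolute value, at most $D$ times another term. Thus $\log f(\tau)$ is within $\log(D/\alpha)$ of one of the numbers

$$\frac{\log(M_j/M_i)}{i-j},\qquad i\ne j,\quad M_iM_j\ne0.$$

But $f$ is nondecreasing and doubles over every step of length $\delta$ in $T$. Hence the length of $T$, and so the measure of $U$, is at most $C'\delta$ with $C'=C'(D)$. Take $\delta=\sigma\eta/(2C'\sqrt m)$ and apply Lemma 2.1. □

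## 3. A Coefficient-Free Bound for Linear Inequalities

By Lemma 2.1, a large condition number requires $\varphi$ to double under a small change of $b$. For this to be likely, $\varphi$ must pass through many orders of magnitude and spend a nonnegligible part of the parameter range in each. The next lemma limits the number of such orders of magnitude.

In its application, $t$ is the parameter, $y$ is the objective, and (3.1) is the dual certificate of an optimal solution. Measuring each slack by its largest value at a given level of the objective is an idea from the max central path of [2].

**3.1 Lemma** *Let $a_1,\dots,a_m,t,y$ be affine functions on $R^n$, and let $0<\delta\le1$. Put*

$$N=n+1,\qquad\Theta=\lceil\log_2(100N^3/\delta^2)\rceil,\qquad\varepsilon=2^{-\Theta},\qquad D=5N^2\Theta.$$

*Let $z_1,\dots,z_M$ be points at which all the $a_i$ are nonnegative. Suppose that $t_j=t(z_j)\in[0,1]$, that $y_j=y(z_j)>0$, and that $y_{j+1}\ge4\varepsilon^{-2}y_j$. Suppose also that for each $j$ there is an identity*

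$$t_j-t+d_j\Big(\frac y{y_j}-1\Big)=\sum_{i\in B_j}w_{ji}a_i,\tag{3.1}$$

*with $\delta\le d_j\le1$, $w_{ji}\ge0$ and $|B_j|\le n-1$. Then $M<D^{2k+1}m^k$.*

**Proof** Otherwise we may discard points so that $M=D^{2k+1}m^k$. We shall find a $j$ with $|B_j|\ge3k+1$. This is a contradiction, because $3k+1\ge n$.

*Step 1. Norms and blocks.* For an affine function $\zeta$ and $R>0$, define

$$[\zeta]_R=\max_l|\zeta(z_l)|\min\{1,R/y_l\},\qquad\langle\zeta\rangle_R=[\zeta]_R/R.$$

The first is nondecreasing in $R$ and the second is nonincreasing. Both are norms on the affine functions modulo those vanishing at every $z_l$. This space has dimension at most $N$. Note that

$$[y]_R\le R,\qquad[t_j-d_j-t]_R\le2,\qquad|\zeta(z_l)|\le[\zeta]_R\ \text{ if }y_l\le R.$$

Write $u_{ji}=w_{ji}a_i$. By (3.1), $0\le u_{ji}(z_l)\le1+y_l/y_j$, and the left side of (3.1) vanishes at $z_j$. Therefore

$$[u_{ji}]_{y_j}\le2,\qquad u_{ji}(z_j)=0.\tag{3.2}$$

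Put $R_0=\varepsilon y_1/2$ and $R_j=2y_j/\varepsilon$ for $j\ge1$. Then $R_{j-1}\le\varepsilon y_j/2$. For a block of consecutive indices $I=\{l+1,\dots,l'\}$, write $I^-=R_l$ and $I^+=R_{l'}$.

For each *level* $h=0,\dots,k$, divide $\{1,\dots,M\}$ into consecutive *small blocks* of length $(D^2m)^h$, and into consecutive *large blocks* of length $D(D^2m)^h$. A large block consists of $D$ small blocks of the same level. A small block of level $h+1$ consists of $Dm$ large blocks of level $h$.

*Step 2. Most small blocks are stable.* Let $J$ be a small block inside the large block $I$ of the same level. Call $J$ *stable* if, for every affine $\zeta$,

$$[\zeta]_{J^+}\le2N\max\{[\zeta]_{J^-},\ \varepsilon[\zeta]_{I^+}\},\tag{3.3}$$

$$\langle\zeta\rangle_{J^-}\le2N\max\{\langle\zeta\rangle_{J^+},\ \varepsilon\langle\zeta\rangle_{I^-}\}.\tag{3.4}$$

We claim that $I$ contains at most $2N\Theta$ unstable small blocks.

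For $I^-\le R\le I^+$, let $\nu_R(\zeta)=\max\{[\zeta]_R,\varepsilon[\zeta]_{I^+}\}$. In fixed coordinates, let $V(R)$ be the largest absolute determinant of a basis lying in the unit ball of $\nu_R$. Then $V$ is nonincreasing, and $V(I^-)\le\varepsilon^{-N}V(I^+)$.

If (3.3) fails, there is a $\zeta$ with $\nu_{J^-}(\zeta)=1$ and $\nu_{J^+}(\zeta)>2N$. Expand $\zeta$ in a basis attaining $V(J^+)$. Some coefficient exceeds $2$ in absolute value. Replacing the corresponding basis vector by $\zeta$ shows that $V(J^-)>2V(J^+)$. This can happen for at most $N\Theta$ blocks $J$ in $I$. The same argument with $R$ decreasing applies to (3.4), and the claim follows.

*Step 3. Three rows at each level.* Fix $j$ and a level, and let $J\subset I$ be the small and large blocks of that level containing $j$. A row $i\in B_j$ is of the *first kind* at that level if

$$[a_i]_{I^+}>2[a_i]_{y_j}\quad\text{and}\quad[a_i]_{J^-}>\varepsilon[a_i]_{y_j}.\tag{3.5}$$

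It is of the *second kind* if

$$\langle a_i\rangle_{I^-}>2\langle a_i\rangle_{y_j}\quad\text{and}\quad\langle a_i\rangle_{J^+}>\varepsilon\langle a_i\rangle_{y_j}.\tag{3.6}$$

**(a)** *If $J$ is stable, every $j\in J$ has a row of the second kind.*

Suppose that $j$ has none. Let $U\subset B_j$ consist of the rows violating the first inequality of (3.6). The other rows violate the second. By (3.1),

$$\zeta:=d_j\frac y{y_j}-\sum_{i\in U}u_{ji}=t-t_j+d_j+\sum_{i\in B_j\setminus U}u_{ji}.$$

By (3.2), the first expression gives $\langle\zeta\rangle_{I^-}\le4N/y_j$. The second gives $\langle\zeta\rangle_{J^+}\le2N\varepsilon/y_j$. Then (3.4) yields

$$\delta\le d_j=\zeta(z_j)\le y_j\langle\zeta\rangle_{y_j}\le y_j\langle\zeta\rangle_{J^-}\le8N^2\varepsilon,$$

contrary to the choice of $\varepsilon$.

**(b)** *If $J$ is stable, all but at most $m$ indices $j\in J$ have two rows of the first kind.*

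Otherwise there are indices $j<j'$ in $J$ and a row $i_0$ such that neither index has a row of the first kind other than $i_0$. Let $U\subset B_j$ now consist of the rows violating the first inequality of (3.5), and put

$$\zeta_j:=t_j-d_j-t-\sum_{i\in U}u_{ji}=\sum_{i\in B_j\setminus U}u_{ji}-d_j\frac y{y_j}.$$

The two expressions give, for some $v_j\ge0$,

$$[\zeta_j]_{I^+}\le4N,\qquad[\zeta_j-v_ja_{i_0}]_{J^-}\le2N\varepsilon,\qquad\zeta_j(z_j)=-d_j.$$

Define $\zeta_{j'}$ and $v_{j'}$ in the same way. The second expression also gives $\zeta_{j'}(z_j)\ge-y_j/y_{j'}\ge-\varepsilon$.

Choose $\alpha,\beta\ge0$ with $\max\{\alpha,\beta\}=1$ and $\alpha v_j=\beta v_{j'}$. For $\zeta=\alpha\zeta_j-\beta\zeta_{j'}$ we have $[\zeta]_{J^-}\le4N\varepsilon$ and $[\zeta]_{I^+}\le8N$. By (3.3), both $|\zeta(z_j)|$ and $|\zeta(z_{j'})|$ are at most $16N^2\varepsilon$.

Since $-\zeta(z_j)\ge\alpha\delta-\varepsilon$, we get $\alpha\le17N^2\varepsilon/\delta\le0.17\,\delta/N$. Hence $\beta=1$, and

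$$\zeta(z_{j'})\ge\delta-4N\alpha\ge0.32\,\delta>16N^2\varepsilon.$$

This contradiction proves (b).

*Step 4. For most indices these rows are distinct.* Let $I$ be a large block of level $h<k$, and let $J$ be the small block of level $h+1$ containing it. Call $I$ *exceptional* if some row $i$ satisfies

$$[a_i]_{I^+}>2[a_i]_{I^-}\quad\text{and}\quad[a_i]_{I^-}<\varepsilon^{-1}[a_i]_{J^-},\tag{3.7}$$

or

$$\langle a_i\rangle_{I^-}>2\langle a_i\rangle_{I^+}\quad\text{and}\quad\langle a_i\rangle_{I^+}<\varepsilon^{-1}\langle a_i\rangle_{J^+}.\tag{3.8}$$

For a given $i$, the norm $[a_i]_R$ doubles across each block satisfying (3.7). After $\Theta$ such blocks in $J$, the second inequality of (3.7) fails. The same holds for (3.8), read from right to left. So at most $2m\Theta$ of the $Dm$ large blocks in $J$ are exceptional.

Suppose that $j$ lies in no exceptional block. A row cannot be of the first kind for $j$ at two levels $h<h'$. Indeed, the first inequality of (3.5) at level $h$ and the second at level $h'$ imply (3.7) at level $h$, by monotonicity. In the same way, (3.8) shows that a row cannot be of the second kind at two levels.

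Next, a row of the second kind at any level satisfies $\langle a_i\rangle_{R_j}>\varepsilon\langle a_i\rangle_{y_j}$, that is, $[a_i]_{R_j}>2[a_i]_{y_j}$. It therefore satisfies the first inequality of (3.5) at level $0$. By the argument just given, it cannot be of the first kind at any level $h'\ge1$.

*Step 5. Counting.* Remove all indices that lie in an unstable or exceptional block. At levels $1,\dots,k$, remove also the exceptions in (b). The fraction removed is at most

$$(k+1)\frac{2N\Theta}D+k\,\frac{2\Theta}D+\frac k{D^2}<1.$$

A remaining index has a row of the second kind at each level $0,\dots,k$, and two rows of the first kind at each level $1,\dots,k$. By Step 4 these $3k+1$ rows are distinct. □

In the rest of this section, $C$ denotes constants that depend only on $n$.

**3.2 Lemma** *Let $P\subset R^n$ be given by $m$ linear inequalities, and let $t,y$ be affine functions with $y\ge0$ on $P$. Put*

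$$f(\tau)=\min\{y(x):x\in P,\ t(x)\ge\tau\}.$$

*For $\lambda\ge2$, the set of $\tau\in[0,1]$ with $0<f(\tau)<\infty$ and $f'(\tau)\ge\lambda f(\tau)$ has measure at most $Cm^k\lambda^{-1}\log^{2k+2}\lambda$.*

**Proof** Where it is finite, $f$ is convex, nondecreasing and piecewise linear. We ignore the finitely many endpoints of its pieces. For $0<\delta\le\frac14$, let $T_\delta$ be the set of $\tau\in[0,1]$ at which $d:=f(\tau)/f'(\tau)$ lies in $[\delta,2\delta]$.

Take $\tau\in T_\delta$. Since $f'(\tau)>0$, every minimizer $z$ has $t(z)=\tau$. For $x\in P$,

$$y(x)\ge f(t(x))\ge f(\tau)+f'(\tau)(t(x)-\tau).$$

Thus $\tau-t+d\,(y/f(\tau)-1)$ is nonnegative on $P$. It vanishes at $z$, and also at a minimizer $z'\ne z$ for a nearby parameter.

Write $P=\{x:a_i(x)\ge0,\ i=1,\dots,m\}$. By linear programming duality and Carathéodory's theorem, this function is a positive combination of some $a_i$ with linearly independent gradients. These $a_i$ vanish at both $z$ and $z'$, so there are at most $n-1$ of them. This is an identity of the form (3.1).

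By Lemma 3.1, any subset of $\log f(T_\delta)$ with spacing at least $\log(4/\varepsilon^2)$ has fewer than $D^{2k+1}m^k$ points. Taking a maximal such subset, we see that $\log f(T_\delta)$ has measure at most $Cm^k\log^{2k+2}(1/\delta)$. On $T_\delta$ the function $\log f$ is injective and has derivative at least $1/(2\delta)$. Hence $T_\delta$ has measure at most $Cm^k\delta\log^{2k+2}(1/\delta)$. Sum over $\delta=2^{-s}/\lambda$, $s=1,2,\dots$. □

**3.3 Theorem (Coefficient-free bound)** *Let $g(x)=Ax-a$, where $A$ is any real $m\times n$ matrix, and let (1.5) hold. With probability at least $1-\eta$,*

$$\kappa(b)\le C_n\,\frac{m^k\log^{2k+3}(m/\eta)}{\sigma\eta},\qquad k=\Big\lfloor\frac{n+1}3\Big\rfloor,$$

*where $C_n$ depends only on $n$.*

**Proof** Let $\lambda\ge2$, to be chosen below, and put

$$\delta=\frac{L\sigma}{(n+1)\lambda},\qquad b'=b-\delta e.$$

We bound the probability of the event

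$$\|\xi\|\le L,\qquad0<\varphi(b)<\infty,\qquad\varphi(b')>2\varphi(b).\tag{3.9}$$

Letting $\rho\to\infty$ in Lemma 2.2 shows that the part of (3.9) with $\varphi(b')=\infty$ has probability at most $CL^2/\lambda$. On the remaining part, $\varphi$ is almost surely differentiable at $b'$, and convexity gives

$$-\sum_i\partial_i\varphi(b')\ge\frac{\varphi(b')}{2\delta}.$$

Call a row *essential* if its deletion lowers $\varphi(b')$, where the value $\infty$ is allowed. At most $n+1$ rows are essential. Indeed, if $\rho$ is the largest of the lowered values, they are all pivotal in the sense of Lemma 2.2. A row with $\partial_i\varphi(b')\ne0$ is essential. Hence some $i$ satisfies

$$-\partial_i\varphi(b')\ge\frac{\varphi(b')}{2(n+1)\delta}>0.\tag{3.10}$$

Fix $i$ and condition on the other coordinates of $\xi$. Write $\xi_i=L-2L\tau$ with $\tau\in[0,1]$. Row $i$ then reads $t(x)\ge\tau$ for an affine function $t$. For $f(\tau)=\varphi(b')$, condition (3.10) becomes $f'\ge\lambda f>0$.

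Split $R^n$ into the $2n$ cones on which $\|x\|=\pm x_l$. This expresses $f$ as the minimum of $2n$ functions of the kind in Lemma 3.2, each defined by at most $m+2n$ inequalities in $R^n$. Outside a finite set, $f$ agrees locally with one of them. So the values $\xi_i\in[-L,L]$ satisfying (3.10) have measure at most

$$CLm^k\lambda^{-1}\log^{2k+2}\lambda.$$

Row $i$ is essential at each such value of $\xi_i$, and hence at every smaller value. By (1.7), the density at such a value is at most $(L+1)p_i$, where $p_i$ is the conditional probability that row $i$ is essential. Since $\sum_i\mathbb Ep_i\le n+1$, the probability of (3.9) is at most

$$CL^2m^k\lambda^{-1}\log^{2k+2}\lambda.$$

Take $\lambda=C'm^k\eta^{-1}\log^{2k+3}(m/\eta)$. If $C'=C'(n)$ is large enough, this probability is at most $\eta/2$. Outside (3.9) and the event $\|\xi\|>L$, Lemma 2.1 gives

$$\kappa(b)\le3(L+1)/\delta\le6(n+1)\lambda/\sigma.\qquad\square$$

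## 4. A Matching Lower Bound for Linear Inequalities

We now reproduce the behavior of Example 2.5 with linear inequalities. We need a concave function $f$ that rises from $0$ to $1$ while $yf'(y)$ stays small, as it does for a small multiple of $\log y$.

The recursion with the pair $P,Q$ below, which have widely separated coefficients, is adapted from the construction of long central paths in [1]. A third function $G$ converts each of $q$ passes through the inner system into an equal increase of $f$.

**4.1 Lemma** *Let $q\ge2$ and $h\ge1$ be integers. There is a system of at most $h(3q+2)$ homogeneous linear inequalities, in variables $s,y,t$ and $3h-3$ further variables, with the following properties.*

1. *The variables can be ordered, beginning with $s,y$ and ending with $t$, so that each inequality bounds a variable other than $s,y$ from above by a nonnegative combination of earlier ones. Each such variable has at least one bound.*
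2. *For given $s,y,t$, the system is solvable exactly when $t\le F(s,y)$, where $F$ is a minimum of finitely many linear forms with nonnegative coefficients.*
3. *The function $f=F(1,\cdot)$ equals $1$ for large $y$ and satisfies $0\le f(y)\le\min\{y,1\}$ for $y\ge0$. For $y>0$, both one-sided derivatives satisfy $yf'(y)\le(2/q)^h$.*

**Proof** For $Z\ge10$, consider the concave function that interpolates linearly between $(0,0)$ and the points $(Z^{3i},i/q)$, $i=1,\dots,q$, and equals $1$ beyond $Z^{3q}$. Write it as $G_Z(1,\cdot)$, where $G_Z$ is a minimum of $q+1$ linear forms with nonnegative coefficients. On the piece ending at $Z^{3i}$, its slope is at most $1.01/(qZ^{3i})$. For $h=1$, take the system $t\le G_{10}(s,y)$.

Suppose that $F$ has been constructed for $h$, and put $\varepsilon=(2/q)^h$. Choose $Z\ge10/\varepsilon$ with $f(Z)=1$, and define

$$P(s,y)=\min_{1\le i\le q}\big(Z^{3i}s+Z^{-3i-3}y\big),$$

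$$Q(s,y)=\min\Big\{y,\ \min_{1\le i\le q}\big(Z^{3i-1}s+Z^{-3i-1}y\big)\Big\}.$$

The new system consists of the old one, written in variables $s',y',t'$, together with

$$s'\le P(s,y),\qquad y'\le Q(s,y),\qquad t\le G_Z(s,t').$$

This adds three variables and $3q+2$ inequalities. Properties 1 and 2 hold with $\tilde F=G_Z(s,F(P,Q))$.

Set $s=1$ and $u(y)=F(P,Q)$, so that $\tilde f(y)=G_Z(1,u(y))$. For $y\ge0$ the function $u$ is concave and nondecreasing, and $0\le u\le Q\le y$. At $y=Z^{6i+2}$, inspection of the forms gives $P\ge Z^{3i}$ and $Q\ge Z^{3i+1}$. Therefore

$$u(Z^{6i+2})\ge Z^{3i}f(Z)=Z^{3i},\qquad i=1,\dots,q.\tag{4.1}$$

This proves property 3 except for the derivative bound.

It suffices to prove that bound away from finitely many points, and where $\tilde f'(y)>0$. Then $u(y)$ is interior to a piece of $G_Z(1,\cdot)$ ending at some $Z^{3i}$. By (4.1), $y<Z^{6i+2}$. There are two cases.

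If $y\le2Z^{6i}$, concavity gives

$$yu'\le u\le Q\le3Z^{3i-1}\le0.3\,\varepsilon Z^{3i}.$$

If $y>2Z^{6i}$, the forms of $P$ with index less than $i$ exceed $2Z^{3i}$, while the $i$th is at most $1.1Z^{3i}$. Hence $P\le1.1Z^{3i}$ and $yP'\le Z^{3i-1}$. Take a form $\alpha s'+\beta y'$ of $F$ that is active at $(P,Q)$. Property 3 for $f$ gives $\alpha\le1$ and $\beta Q\le\varepsilon P$. Since $yQ'\le Q$,

$$yu'=\alpha yP'+\beta yQ'\le yP'+\varepsilon P\le1.2\,\varepsilon Z^{3i}.$$

In both cases, multiplying by the slope of $G_Z(1,\cdot)$ gives $y\tilde f'(y)\le2\varepsilon/q$. □

**4.2 Theorem** *Let $n\ge2$, $k=\lfloor(n+1)/3\rfloor$, $m\ge240k$, $0<\sigma\le1$ and $0<\eta\le\frac15$. There is an affine $g:R^n\to R^m$ with $\|g(0)_+\|=1$ such that, for $b=\sigma\xi$,*

$$\Pr\Big\{\kappa(b)\ge\frac{(m/9k)^k}{30\,\sigma\eta}\Big\}>\eta.$$

**Proof** Put

$$q=\lfloor m/4k\rfloor\ge60,\qquad\varepsilon=(2/q)^k\le\tfrac1{30},\qquad w=5\sigma\eta.$$

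Take the system of Lemma 4.1 with $h=k$ and $s=1$. It has $3k-1\le n$ variables and fewer than $m$ inequalities. Replace the variable $t$ by $v=1+wt$.

The first component of $g$ is $1-v$. Thus the first inequality of (1.2) reads $t\ge\tau$, where $\tau=-b_1/w$. The next components express the inequalities of the lemma, multiplied by a large number $H$. Any remaining components are the constant $-H$, and any remaining unknowns are unused. At the origin the first component equals $1$ and the others are nonpositive, so $\|g(0)_+\|=1$.

Assume that $|b_i|\le\sqrt H$ for all $i\ge2$. The probability of this tends to $1$ as $H\to\infty$. Each inequality of the lemma is then perturbed by at most $H^{-1/2}$.

For given $y$, assign to each later variable in turn its largest permitted value, set the unused unknowns to zero, and call the result $x(y)$. By property 1 this maximizes $t$. Only finitely many Lipschitz functions are composed in this process. So for large $H$ the resulting $t$ is within $\varepsilon$ of $f(y)$, for all $y$.

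Choose $y^*$ with $f(y^*)=1$. For $0\le y\le y^*$, the coordinates of $x(y)$ are bounded independently of $b$ and of $H\ge1$. Rescale the unknowns other than $y$ so that these coordinates have absolute value at most $\varepsilon/2$. This does not change $g(0)$, and it completes the definition of $g$.

Now let $2\varepsilon\le\tau\le1-\varepsilon$. The point $x(y^*)$ is feasible. Define $R$ by $f(R)=\tau-\varepsilon$, so that $\varepsilon\le R\le y^*$. Every feasible point $p$ has $f(y)\ge\tau-\varepsilon$, and $f$ is strictly increasing where it is less than $1$. Hence $\|p\|\ge R$.

The point $x=x(R/2)$ has norm $R/2$, so $\|x-p\|/\|p\|\ge\frac12$ for every feasible $p$. It satisfies every inequality except the first. By property 3, its value of $t$ is at least

$$f(R/2)-\varepsilon\ge f(R)-\varepsilon\log2-\varepsilon\ge\tau-3\varepsilon.$$

Its residual is therefore at most $3\varepsilon w$. Since $r(b)\ge1-b_1\ge1$,

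$$\kappa(b)\ge\frac1{6\varepsilon w}=\frac{(q/2)^k}{30\sigma\eta}\ge\frac{(m/9k)^k}{30\sigma\eta}.$$

Finally, $\xi_1=-5\eta\tau$. The condition on $\tau$ places $\xi_1$ in a subinterval of $[-1,0]$ of length at least $4.5\eta$. Since $\gamma(1)>0.24$, this has probability greater than $1.08\eta$. Taking $H$ large finishes the proof. □

Theorems 3.3 and 4.2 together prove (1.6). We do not know whether the logarithmic factor there can be removed, nor the best constant in Theorem 2.6 when $d\ge2$.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: "Log-barrier interior point methods are not strongly polynomial", SIAM Journal on Applied Algebra and Geometry 2, 2018, 140–178.
2. X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh: "Interior point methods are not worse than simplex", Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022, 267–277.
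3. N. Amenta and G. M. Ziegler: "Deformed products and maximal shadows of polytopes", Contemporary Mathematics 223, 1999, 57–90.
4. P. Bürgisser and F. Cucker: "Condition: the geometry of numerical algorithms", Springer, Berlin, 2013.
5. T. F. Chan and D. E. Foulser: "Effectively well-conditioned linear systems", SIAM Journal on Scientific and Statistical Computing 9, 1988, 963–969.
6. J. Dunagan, D. A. Spielman and S.-H. Teng: "Smoothed analysis of condition numbers and complexity implications for linear programming", Mathematical Programming 126, 2011, 315–350.
7. A. J. Hoffman: "On approximate solutions of systems of linear inequalities", Journal of Research of the National Bureau of Standards 49, 1952, 263–265.
8. D. Klatte and W. Li: "Asymptotic constraint qualifications and global error bounds for convex inequalities", Mathematical Programming 84, 1999, 137–160.
9. K. Kurdyka, P. Orro and S. Simon: "Semialgebraic Sard theorem for generalized critical values", Journal of Differential Geometry 56, 2000, 67–92.
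10. O. L. Mangasarian: "A condition number for differentiable convex inequalities", MRC Technical Summary Report 2476, University of Wisconsin–Madison, 1983; Mathematics of Operations Research 10, 1985, 175–179.
11. P. McMullen: "The maximum numbers of faces of a convex polytope", Mathematika 17, 1970, 179–184.
12. F. Nazarov: "On the maximal perimeter of a convex set in $R^n$ with respect to a Gaussian measure", Lecture Notes in Mathematics 1807, Springer, 2003, 169–187.
13. H. V. Ngai: "Global error bounds for systems of convex polynomials over polyhedral constraints", SIAM Journal on Optimization 25, 2015, 521–539.
14. S. M. Robinson: "An application of error bounds for convex programming in a linear space", SIAM Journal on Control 13, 1975, 271–273.
15. A. Schrijver: "Theory of linear and integer programming", Wiley, Chichester, 1986.
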